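# Centralized Performance of Decentralized Gibbs Algorithms at Finite Rate: Exact Protocols and Their Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, decentralized clients are shown to be able to draw models exactly from the centralized Gibbs algorithm using binary messages of finite expected length, and the worst-case cost of doing so is characterized. The guarantee of Bermudez, Perlaza and Esnaola requires the undistorted transmission of probability measures. For bounded losses, it is obtained here at finite rate with the same single forward–backward pass. The optimal length of each forward message is found in closed form, up to an additive logarithmic term, and tolerating a fixed distortion asymptotically saves only a constant factor. With several passes, exactness at finite rate holds for every nonnegative loss. For bounded losses and $n$ independent and identically distributed data points per client, this second protocol attains the optimal communication exponent among all protocols. In particular, for a fixed number of clients, communication polynomial in $n$ suffices if and only if the regularization factor is $\Omega(1/\sqrt{n\log n})$. No convexity or smoothness is assumed, and the bounds do not involve the dimension of the models.

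## I. Introduction

Gibbs algorithms are the solutions to empirical risk minimization with relative-entropy regularization (ERM-RER) [4], and they can be updated sequentially in the manner of Bayesian posteriors [5]. Bermudez, Perlaza and Esnaola [1] showed that a chain of clients reproduces the centralized Gibbs algorithm when each client takes its predecessor's Gibbs measure as reference and the regularization factors are suitably scaled. Extensions to federated learning and unlearning appear in [2], [3]. These constructions exchange whole probability measures, and the effect of finite-rate links is left open in [1] and again in [2].

Several lines of work bear on this question. The propagation of errors in sequential Bayesian updating is bounded in [6]. Channel simulation [7], [8] conveys an exact sample from a measure known to the sender, whereas here no client knows the target measure. Brassard, Devroye and Gravel [9] sample exactly from a distribution on a finite set whose parameters are held by several parties, after first approximating all of its probabilities. Monte Carlo fusion [10] samples exactly from products of smooth densities by exchanging real numbers. Lower bounds for interactive distributed inference are developed in [11], [12].

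This paper removes the assumption of ideal links from the centralized guarantee of [1]. The key observation is that a client needs only enough samples from its reference measure, and that the sender can tell how many are enough without knowing the other datasets. Theorem 1 gives exact single-pass protocols with a matching converse. Theorem 2 gives an exact interactive protocol whose cost is governed by the disagreement between clients. Theorem 3 shows that, on independent and identically distributed (i.i.d.) data, no protocol has a smaller worst-case exponent, even if it is only approximate.

Sections II and III fix the setting. Section IV states the results, Section V proves them, and Section VI discusses their scope.

## II. Supervised Machine Learning

There are $K\ge2$ clients, a Borel set of models $\mathcal M\subseteq\mathbb R^d$, a measurable set of data points $\mathcal Z$, and a measurable loss $\ell:\mathcal Z\times\mathcal M\to[0,+\infty)$. Client $k$ holds the points $z_{k,1},\dots,z_{k,n_k}$. Let $n_0\triangleq\sum_{k=1}^K n_k$ and $w_k\triangleq n_k/n_0$. The local and aggregated empirical risks are

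$$\mathsf L_k(\theta)\triangleq\frac1{n_k}\sum_{i=1}^{n_k}\ell(z_{k,i},\theta),\qquad \mathsf L_0\triangleq\sum_{k=1}^Kw_k\mathsf L_k .$$

Let $Q$ be a reference probability measure on $\mathcal M$. The tuple $(\mathcal M,\mathcal Z,\ell,Q)$ is called a *problem*. It is *bounded* if $\ell\le1$.

Logarithms are natural, and a string of $j$ bits has length $j\log2$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and its version for Bernoulli parameters by $D_{\rm b}(\cdot\|\cdot)$. The letter $C$ denotes absolute constants.

## III. Gibbs Algorithms

Fix a regularization factor $\lambda_0>0$ and let $\beta\triangleq1/\lambda_0$. The centralized Gibbs algorithm $P^\star$ is the probability measure with $\mathrm dP^\star/\mathrm dQ\propto e^{-\beta\mathsf L_0}$. It minimizes $\int\mathsf L_0\,\mathrm dP+\lambda_0D(P\|Q)$ [4]. With the factors $\lambda_k=\lambda_0/w_k$ of [1], define

$$b_k\triangleq\frac1{\lambda_k},\qquad f_k\triangleq b_k\mathsf L_k,\qquad A_k\triangleq\sum_{j\le k}b_j,\qquad B_k\triangleq\sum_{j>k}b_j .$$

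By [1, Theorems 1 and 2], the nested Gibbs measures $P_1,\dots,P_K$ satisfy

$$\frac{\mathrm dP_k}{\mathrm dQ}\propto e^{-(f_1+\dots+f_k)},\qquad P_K=P^\star. \tag{1}$$

For $a>0$, let

$$\mathsf c(a)\triangleq\frac a{1-e^{-a}}-1-\log\frac a{1-e^{-a}} .$$

Then $\mathsf c(a)\sim a^2/8$ as $a\to0$, and $\mathsf c(a)\sim a$ as $a\to\infty$. The following fact is known from the analysis of the exponential mechanism [14].

**Lemma 1.** *If a random variable $r$ has mean one and takes values in $[u,ue^a]$, then $\mathbb E[r\log r]\le\mathsf c(a)$. Equality holds for $r=e^{aX}/\mathbb E[e^{aX}]$, with $X$ a suitable Bernoulli variable.*

*Proof:* Let $x=a/(1-e^{-a})\in(1,e^a)$. Bounding $r\log r$ by its chord gives $\mathbb E[r\log r]\le\log u+x(1-u)$, with equality if $r$ takes only the endpoint values. The right-hand side has maximum $\mathsf c(a)$, attained at $u=1/x$. For equality, choose $X$ with $\mathbb E[e^{aX}]=x$. ∎

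In particular, $D(P_k\|Q)\le\mathsf c(A_k)$ in every bounded problem.

A second family of measures arises when each client trains on its own data with the centralized factor $\lambda_0$, as in likelihood inflation [13]. Let $G_k$ be the probability measure with $g_k\triangleq\mathrm dG_k/\mathrm dQ\propto e^{-\beta\mathsf L_k}$, and set

$$\bar D\triangleq\sum_kw_kD(G_k\|Q),\qquad \Delta\triangleq\sum_kw_kD(P^\star\|G_k).$$

The product $\prod_kg_k^{w_k}$ is proportional to $\mathrm dP^\star/\mathrm dQ$; see also [2]. Taking logarithms and integrating with respect to $P^\star$ identifies the constant:

$$\prod_kg_k^{w_k}=e^{-\Delta}\frac{\mathrm dP^\star}{\mathrm dQ},\qquad e^{\Delta}=\prod_k\Big(\int e^{\beta(\mathsf L_0-\mathsf L_k)}\,\mathrm dP^\star\Big)^{w_k}. \tag{2}$$

Both $\bar D$ and $\Delta$ are finite, because all the normalizing constants lie in $(0,1]$.

## IV. Main Results

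### A. Communication Protocols

Link $k$ joins clients $k$ and $k+1$. All clients know the problem, $\lambda_0$ and the sample sizes. As is customary in channel simulation, they have private randomness and a common random variable $W$, all independent of the data.

Each message is a binary string from a prefix-free set determined by $W$ and the earlier messages on its link. The order of the messages and the decision to stop are determined by $W$ and the earlier messages. A protocol stops almost surely, and all clients then output the same $m$ models.

**Definition 1.** A protocol has *distortion* at most $\varepsilon$ if, for all datasets, the law of its output is within total variation $\varepsilon$ of $(P^\star)^{\otimes m}$. It is *exact* if this holds with $\varepsilon=0$. It is *single-pass* if it consists of forward messages $1\to2\to\dots\to K$ followed by backward messages $K\to\dots\to1$.

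An exact protocol induces the same joint law of data and models as centralized training. It therefore has the same expected empirical risk, population risk and generalization error.

### B. Decentralized Algorithms with a Single Pass

Fix $k<K$. For a given problem, consider the single-pass protocols with distortion at most $\varepsilon$ whose messages all have finite expected length. Take the infimum, over these protocols, of the worst-case (over datasets) expected length of the forward message on link $k$. Let $R_k(m,\varepsilon)$ be the supremum of this quantity over bounded problems.

**Theorem 1.** *Let $\Gamma_k\triangleq m\,e^{B_k}\,\mathsf c(A_k)$.*

*(a) Every bounded problem admits an exact single-pass protocol in which, for all datasets and all links $k$, the forward and backward messages have expected lengths at most*

$$m\,e^{B_k}(A_k+1)+\log2\qquad\text{and}\qquad m(B_k+1)+\log2,$$

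*respectively.*

*(b) For every $k<K$,*

$$\Gamma_k\le R_k(m,0)\le\Gamma_k+4\log(3+2\Gamma_k)+8 .$$

*(c) For fixed $\varepsilon\in(0,1)$, as $\min\{A_k,B_k\}\to\infty$,*

$$(1-\sqrt\varepsilon)^2-o(1)\le\frac{R_k(1,\varepsilon)}{e^{B_k}\mathsf c(A_k)}\le\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2+o(1).$$

*Proof:* See Section V-B. ∎

The factor $\mathsf c(A_k)$ is the cost of one sample from $P_k$. The factor $e^{B_k}$ is the number of such samples needed per output model, because the sender does not know the later datasets. The protocol in (a) only samples from $Q$ and evaluates local losses. Its forward messages are asymptotically optimal on all links at once as $A_1\to\infty$.

The converse also explains the hypotheses. Letting $m\to\infty$ shows that the measure $P_k$ itself cannot be conveyed exactly at bounded cost. Rescaling the loss shows that no uniform single-pass bound exists for unbounded losses.

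### C. Centralized Performance Guarantees with Several Passes

Interaction removes the need for boundedness. From here on $m=1$, and further models are obtained by repetition.

**Theorem 2.** *Every problem admits an exact protocol in which, for all datasets, the expected total length of the messages on each link is at most*

$$e^{\Delta}\Big(\bar D+C\log\big(K(2+\bar D)\big)\Big).$$

*Proof:* See Section V-C. ∎

Suppose now that $n_1=\dots=n_K=n$ and that the $n_0$ data points are i.i.d. from an unknown law. For a given problem, consider the protocols whose total variation error, averaged over the data, is at most $\varepsilon$ under every data law. Take the infimum, over these protocols, of the worst-case (over data laws) expected total length of all messages. Let $\bar R(\varepsilon)$ be the supremum of this quantity over bounded problems. Define

$$\Lambda\triangleq n_0\,D_{\rm b}\Big(\frac1K\,\Big\|\,\frac{e^{\beta/n_0}-1}{e^{\beta/n}-1}\Big). \tag{3}$$

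**Theorem 3.** *(a) For every bounded problem and every data law,*

$$\mathbb E[e^\Delta]\le\min\big\{(n_0+1)e^\Lambda,\ e^{\beta^2/(8n)}\big\}.$$

*(b) For all $n$, $K$, $\beta$ and $\varepsilon\in[0,1)$,*

$$\Lambda-70\sqrt{\frac{K(1+\Lambda)}{1-\varepsilon}}\le\log\big(1+\bar R(\varepsilon)\big)\le\Lambda+C\log\big(n_0(1+\Lambda)\big).$$

*The upper bound is achieved by the exact protocol of Theorem 2. The lower bound holds even if every message is broadcast and only client $K$ produces an output.*

*Proof:* See Section V-D. ∎

By Lemma 4 below, $\Lambda$ is of order $\min\{\beta^2/n,\beta\}$. This gives the following corollary.

**Corollary 1.** *Fix $K$ and $\varepsilon\in[0,1)$, and let $n\to\infty$. Then $\bar R(\varepsilon)$ is bounded by a polynomial in $n$ if and only if $\beta=O(\sqrt{n\log n})$. If $\beta/\sqrt{n\log n}\to\infty$, then $\log\bar R(\varepsilon)\sim\Lambda$.*

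Three regimes can be distinguished for fixed $K$.

- If $\beta\le\sqrt n$, exact centralized performance costs $O(\beta+\log K)$ per link, since $\bar D\le\beta$.
- If $\sqrt{n\log n}\ll\beta\ll n$, the exponent is $\Lambda\sim(1-1/K)\beta^2/(8n)$.
- If $\beta\gg n$, the exponent is $\Lambda\sim(1-1/K)\beta=B_1$, which the single pass of Theorem 1(a) already attains.

## V. Proofs of the Main Results

### A. Preliminaries

The first lemma is the Poisson functional representation of Li and El Gamal [8]; see also [19].

**Lemma 2.** *Let $T_1<T_2<\cdots$ be a unit-rate Poisson process with i.i.d. marks $V_i\sim\mu$. Let $h\ge0$ be bounded, with $H=\int h\,\mathrm d\mu>0$, and let $\nu=h\mu/H$. The index $I$ that minimizes $T_i/h(V_i)$ satisfies $V_I\sim\nu$. A fixed prefix-free code describes $I$ with expected length at most*

$$D(\nu\|\mu)+2\log\big(2+D(\nu\|\mu)\big)+3 .$$

*Proof:* The points $(T_i/h(V_i),V_i)$ with $h(V_i)>0$ form a Poisson process of intensity $H\,\mathrm dt\otimes\nu$. Hence $V_I\sim\nu$, and $V_I$ is independent of the minimum $\tau$, whose mean is $1/H$. Given $(\tau,V_I)$, the other points $(T_i,V_i)$ form a Poisson process of intensity $\mathrm dt\otimes\mu$ on $\{(t,v):t>\tau h(v)\}$. Since $T_I=\tau h(V_I)$, it follows that $\mathbb E[I\mid V_I]\le1+r(V_I)$, where $r=h/H$. By Jensen's inequality,

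$$\mathbb E[\log I]\le\int\log(1+r)\,\mathrm d\nu=D(\nu\|\mu)+\int\log(1+1/r)\,\mathrm d\nu\le D(\nu\|\mu)+\log2. \tag{4}$$

Because $\sum_i1/(i(1+\log i)^2)\le2$, there is a prefix-free code with lengths at most $\log i+2\log(1+\log i)+2\log2$. A further use of Jensen's inequality completes the proof. ∎

The second lemma is a form of the distributed data processing argument of [12].

**Lemma 3.** *Let client $k$ hold finite-valued variables $X_{k,1},\dots,X_{k,J}$. Under $\mathbb P_0$, all $KJ$ variables are i.i.d. with law $\nu_0$. Under $\mathbb P_j$, they remain independent, but $X_{1,j},\dots,X_{K,j}$ have law $\nu$, where $\mathrm d\nu/\mathrm d\nu_0\le\gamma$. Suppose that the transcript $\Pi$ of a broadcast protocol takes at most $e^S$ values for each $W$. Then every estimator $\hat\jmath(\Pi,W)$ satisfies*

$$\frac1J\sum_{j=1}^J\mathbb P_j(\hat\jmath=j)\le\frac1J+\sqrt{\frac{K\gamma S}J}.$$

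*Proof:* Let $Y=(\Pi,W)$ and $r=\mathrm d\nu/\mathrm d\nu_0$. Expectations and mutual informations are taken under $\mathbb P_0$. Given $W$ and the inputs, the probability of a transcript is a product of $K$ factors, each depending on the input of one client. The inputs of the clients are therefore conditionally independent given $Y$. Hence the likelihood ratio of $Y$ under $\mathbb P_j$ is $\prod_k\rho_{k,j}$, where $\rho_{k,j}=\mathbb E[r(X_{k,j})\mid Y]$ has mean one.

Let $\pi$ be the conditional law of $X_{k,j}$ given $Y$. The Euclidean triangle inequality and the bound of squared Hellinger distance by relative entropy give

$$(\sqrt{\rho_{k,j}}-1)^2\le\sum_xr(x)\big(\sqrt{\pi(x)}-\sqrt{\nu_0(x)}\big)^2\le\gamma D(\pi\|\nu_0).$$

Since $\mathbb E(\sqrt{\rho_{k,j}}+1)^2\le4$, the Cauchy–Schwarz inequality yields

$$\mathbb E(1-\rho_{k,j})_+=\tfrac12\mathbb E|1-\rho_{k,j}|\le\sqrt{\gamma I(X_{k,j};Y)} .$$

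Moreover, $(1-\prod_k\rho_{k,j})_+\le\sum_k(1-\rho_{k,j})_+$. Thus

$$\mathbb P_j(\hat\jmath=j)\le\mathbb P_0(\hat\jmath=j)+\sum_k\sqrt{\gamma I(X_{k,j};Y)} .$$

By independence, $\sum_{k,j}I(X_{k,j};Y)\le S$. Averaging over $j$ and applying the Cauchy–Schwarz inequality proves the claim. ∎

The third lemma describes $\Lambda$. Maximizations of this type also arise for Rényi divergences of bounded-range mechanisms [15]. Write

$$t=\frac\beta n,\qquad w=\frac1K,\qquad y=\frac{e^{t/K}-1}{e^t-1},\qquad \phi_p(s)=1-p+pe^s .$$

**Lemma 4.** *It holds that*

$$\Lambda=n\max_{p\in[0,1]}\big[\log\phi_p(t)-K\log\phi_p(t/K)\big].$$

*The maximizer lies in $(0,1)$ and satisfies $\phi_p(t)\ge e^{t/2}$. Moreover, $\Lambda\le n\min\{t,t^2\}\le17\Lambda$.*

*Proof:* Let $a=e^t-1$ and $b=e^{t/K}-1$. The derivative of the bracket in $p$ has the sign of $a-Kb-(K-1)abp$. At the zero of this expression,

$$\phi_p(t)=\frac{1-y}{(K-1)y}=\frac1{K-1}\sum_{i=1}^{K-1}e^{it/K}\in[e^{t/2},e^t),\qquad \phi_p(t/K)=\frac{1-y}{1-w}.$$

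This zero therefore lies in $(0,1)$ and is the maximizer. Substitution gives the value $KD_{\rm b}(w\|y)$, in agreement with (3).

The bracket is at most $\log\phi_p(t)-pt$, which is at most $\min\{t,t^2/8\}$ by Hoeffding's lemma. Conversely, $\phi_p(t/K)^K\le\phi_p(t/2)^2$, so $\Lambda/n$ is at least its value for $K=2$, namely $2\log\cosh(t/4)$. This is at least $t^2/17$ for $t\le1$, because $\log\cosh x\ge x^2/2-x^4/12$. By convexity, it is at least $t/17$ for $t\ge1$. ∎

All converses use the *coordinate problem* on a finite set $\mathcal M$. In this problem, $Q$ is uniform, $\mathcal Z=\{0,1\}^{\mathcal M}$, and $\ell(z,\theta)=1-z_\theta$.

### B. Proof of Theorem 1

**Part (a).** The protocol is a form of rejection sampling in which a squeeze test [16] truncates the list of candidates. Let $W$ consist of independent variables $\vartheta_i\sim Q$ and $U_{i,j}$, uniform on $[0,1]$, for $i\ge1$ and $j\le K$. An index $i$

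- *survives $k$* if $U_{i,j}\le e^{-f_j(\vartheta_i)}$ for all $j\le k$;
- is *$k$-safe* if $U_{i,j}\le e^{-b_j}$ for all $j>k$.

Safety depends only on $W$. Let $\tau_k$ be the $m$-th index that survives $k$ and is $k$-safe. Let $\mathcal S_k$ be the set of indices $i\le\tau_k$ that survive $k$.

The set $\mathcal S_0$ is a function of $W$. Since $f_k\le b_k$, an index that survives $k-1$ and is $(k-1)$-safe also survives $k$ and is $k$-safe. Hence $\tau_k\le\tau_{k-1}$. Client $k$ can therefore compute $\mathcal S_k$ from $\mathcal S_{k-1}$, $W$ and its own data, and it forwards this set. The set $\mathcal S_K$ consists of the first $m$ indices that survive $K$. By (1), the corresponding models are i.i.d. with law $P^\star$.

Survival of $k$ has probability at least $e^{-A_k}$. It is independent of $k$-safety, which has probability $e^{-B_k}$. The gaps between successive survivors are thus i.i.d. geometric with mean at most $e^{A_k}$. They are independent of $|\mathcal S_k|$, whose mean is $me^{B_k}$.

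Let $\pi(g)=e^{-A_k}(1-e^{-A_k})^{g-1}$ for $g\ge1$. Given $W$, the gap sequences that stop at their $m$-th $k$-safe index form a prefix-free family, so their product probabilities under $\pi$ sum to at most one. By Kraft's inequality, $\mathcal S_k$ can be encoded with length at most $\log2-\sum\log\pi(\text{gap})$. Each gap contributes on average at most

$$A_k+(e^{A_k}-1)\log\frac1{1-e^{-A_k}}\le A_k+1 .$$

This proves the forward bound.

In the backward pass, client $k+1$ sends the positions of $\mathcal S_K$ within $\mathcal S_k$. The survivors of $k$ survive $K$ independently, each with probability at least $e^{-B_k}$. The same code, with $B_k$ in place of $A_k$ and with $m$ gaps, gives the backward bound.

**Part (b), achievability.** Keep the variables $U_{i,j}$ for $j>k$. Let $N$ be the $m$-th $k$-safe index, so that $\mathbb E[N]=me^{B_k}$. It suffices to describe to client $k+1$ a list of $N$ models that, given these variables, are i.i.d. with law $P_k$. Indeed, clients $k+1,\dots,K$ then thin the list as in (a), forwarding its description together with the surviving subset. The first $m$ final survivors lie within the list and have law $(P^\star)^{\otimes m}$. Their positions are returned in the backward pass, and client $k$ appends the description of the list for its predecessors.

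Split the list into blocks of size $\lceil me^{B_k}\rceil$, the last one possibly shorter. The expected number of blocks is at most two. For a block of size $s$, apply Lemma 2 with fresh common randomness and marks

$$V=(\theta^1,\dots,\theta^s,U'_1,\dots,U'_k)\sim\mu=Q^{\otimes s}\otimes\mathrm{Unif}[0,1]^{\otimes k}.$$

For $j\le k$, let

$$F_j=\sum_{l\le s}f_j(\theta^l),\qquad \hat F_j=\frac{\lfloor kF_j\rfloor}k,\qquad h_j=e^{-\hat F_j}\,\mathbb 1\{U'_j\le e^{\hat F_j-F_j}\},$$

and let $h=\prod_{j\le k}h_j$. Averaging $h$ over the uniform variables gives exactly $e^{-\sum_jF_j}$. Hence, under $\nu$, the models have law $P_k^{\otimes s}$. Since $h\le e\cdot e^{-\sum_jF_j}$, Lemma 1 gives $D(\nu\|\mu)\le1+s\,\mathsf c(A_k)$.

Client $k$ can find the minimizing index from finite messages. Let $i_0$ be the first index whose uniform variables are all at most $e^{-1/k}$; each index has this property with probability $1/e$. Then $h(V_{i_0})\ge e^{-sA_k}$. Since $h\le1$, it follows that $T_I\le e^{sA_k}T_{i_0}$. The number of Poisson points up to this time is a function of $W$ and has finite mean. For each such point, client $j<k$ forwards the product $h_1\cdots h_j$, which belongs to a fixed finite set. All blocks travel in one message of finite expected length.

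Client $k$ sends the index $I$ of each block. As $s\,\mathsf c(A_k)\le2\Gamma_k$, Lemma 2 bounds the expected cost of a block by $s\,\mathsf c(A_k)+2\log(3+2\Gamma_k)+4$. Summing over the blocks gives the upper bound.

**Part (b), converse.** Write $A=A_k$ and $B=B_k$, and take the coordinate problem on $\{1,\dots,J\}$. Let $X_1,\dots,X_J$ be i.i.d. copies of the Bernoulli variable of Lemma 1 for $a=A$, and let $r(x)=e^{Ax}/\mathbb E[e^{AX_1}]$. Every data point of clients $1,\dots,k$ equals $X=(X_1,\dots,X_J)$.

The forward message $\Pi_k$ on link $k$ does not depend on the data of the later clients. By prefix-freeness and independence,

$$\mathbb E[\text{length of }\Pi_k]\ge I(X;\Pi_k,W)\ge\sum_{j=1}^JI(X_j;\Pi_k,W). \tag{5}$$

Fix $j$, and let every data point of the later clients be the $j$-th unit vector. Then

$$P^\star(\{j\})=\frac{e^{B+AX_j}}{e^{B+AX_j}+\sum_{i\ne j}e^{AX_i}}\le\frac{e^{A+B}}J .$$

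Let $p_x$ be the probability, given $X_j=x$, that $j$ is among the outputs of client $K$. By exactness, $p_x=\mathbb E[1-(1-P^\star(\{j\}))^m\mid X_j=x]$, which depends neither on $j$ nor on the protocol. The law of large numbers and bounded convergence give $Jp_x\to me^Br(x)$ as $J\to\infty$.

Let $\bar p=\mathbb E[p_{X_j}]$. By data processing and the inequality $D_{\rm b}(p\|q)\ge p\log(p/q)+q-p$,

$$I(X_j;\Pi_k,W)\ge\mathbb E\big[D_{\rm b}(p_{X_j}\|\bar p)\big]\ge\mathbb E\Big[p_{X_j}\log\frac{p_{X_j}}{\bar p}\Big].$$

Multiplied by $J$, the last expression tends to $me^B\,\mathbb E[r\log r]=\Gamma_k$. Together with (5), this proves $R_k(m,0)\ge\Gamma_k$.

**Part (c).** For the lower bound, take the coordinate problem on $\{1,\dots,J\}\times\{1,\dots,J'\}$, where

$$J=\lceil(\varepsilon^{-1/2}-1)e^B\rceil,\qquad J'=\lceil e^A/A\rceil .$$

Let $X_1,\dots,X_J$ be independent and uniform on $\{1,\dots,J'\}$. The data points of clients $1,\dots,k$ equal the indicator of $\{(i,X_i):i\le J\}$. If the data points of the later clients equal the indicator of row $j$, then

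$$P^\star(\{(j,X_j)\})=\frac{e^B}{e^B+J-1}\cdot\frac{e^A}{e^A+J'-1}\ge\frac{\sqrt\varepsilon}{1+1/A}.$$

Client $K$ therefore recovers $X_j$ with probability at least $\sqrt\varepsilon-\varepsilon-o(1)$. By Fano's inequality, $I(X_j;\Pi_k,W)\ge(\sqrt\varepsilon-\varepsilon-o(1))A$. Then (5) gives an expected length of at least $((1-\sqrt\varepsilon)^2-o(1))Ae^B$.

For the upper bound, let $x=((1-\varepsilon)/(1+\varepsilon))^2$ and assume $B>\log(1/x)$. Run the protocol of (a) with $f_j$ and $b_j$ multiplied by $1+(\log x)/B$ for all $j>k$. The forward cost on link $k$ is at most $xe^B(A+1)+\log2$. The density $r$ of the output law with respect to $P^\star$ lies in an interval $[ux,u]$. Bounding $(r-1)_+$ by its chord shows that the total variation error is at most

$$\frac{1+x-ux-1/u}{1-x}\le\frac{1-\sqrt x}{1+\sqrt x}=\varepsilon .$$

Both claims follow from $\mathsf c(A)\sim A$. ∎

### C. Proof of Theorem 2

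The protocol repeats independent trials until one is accepted.

**Proposal.** An index $\kappa$ with law $(w_k)$ is drawn from $W$. Client $\kappa$ describes a model $\theta\sim G_\kappa$ using Lemma 2, and the description is relayed to all clients. By concavity, this costs at most $\bar D+2\log(2+\bar D)+3$ per link on average. The model $\theta$ has density $\bar g=\sum_kw_kg_k>0$ with respect to $Q$. Below, all densities are evaluated at $\theta$.

**Acceptance.** Let $\psi(x)=x-1-\log x\ge0$, and let $a_k(v)=\exp(-w_k\psi(g_k/v))\le1$ for $v>0$. Client $k$ draws a private uniform variable $U_k$. The trial is accepted if $U_k\le a_k(\bar g)$ for all $k$. Since $\sum_kw_k(g_k/\bar g-1)=0$,

$$\prod_ka_k(\bar g)=\frac{\prod_kg_k^{w_k}}{\bar g}.$$

By (2), a trial is accepted with probability $e^{-\Delta}$, and an accepted model has law $P^\star$.

**Deciding acceptance with finite messages.** The clients refine an approximation of $\bar g$ until the decision is certain, an idea also used in [9]. Let $\sigma$ be the least nonnegative integer with $w_kg_k\le2^\sigma$ for all $k$, so that $2^\sigma\le1+2\bar g$. A running maximum is sent forward and $\sigma$ is returned, at a cost of at most $C\log(2+\sigma)$ per link. The last inequality in (4) and the convexity of relative entropy give $\mathbb E[\log(1+\bar g)]\le\bar D+\log2$. Hence $\mathbb E[\sigma]\le C(1+\bar D)$, and this step costs at most $C\log(2+\bar D)$ on average.

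In round $i=1,2,\dots$, let $\delta_i=2^{\sigma-i}$. The clients accumulate and then disseminate the integer

$$N_i=\sum_k\lfloor Kw_kg_k/\delta_i\rfloor\le K^22^i .$$

They learn that $\bar g$ lies in the interval $[N_i\delta_i/K,\ N_i\delta_i/K+\delta_i]$. Client $k$ is *decided* if the truth value of $U_k\le a_k(v)$ is the same for all positive $v$ in this interval. Two bits in each direction establish whether all clients are decided and whether all accept. The trial ends once all are decided. Round $i$ costs at most $C(i+\log K)$ per link.

If $\delta_i\le\bar g/2$, then $v\ge\bar g/2$ throughout the interval, and

$$|a_k'(v)|\le\frac{w_k}v\Big|\frac{g_k}v-1\Big|\le\frac{2w_k}{\bar g}\Big(\frac{2g_k}{\bar g}+1\Big).$$

These bounds sum to $6/\bar g$. Given $\theta$, some client is therefore undecided with probability at most $6\delta_i/\bar g$. This bound holds trivially when $\delta_i>\bar g/2$. Since $\mathbb E[1/\bar g]=1$, the trial continues beyond round $i$ with probability at most $18\cdot2^{-i}$. All rounds together thus cost at most $C\log K$ per link on average.

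The expected number of trials is $e^\Delta$, and Wald's identity completes the proof. ∎

### D. Proof of Theorem 3

**Part (a).** By (2) and the inequality of arithmetic and geometric means,

$$e^\Delta\le\frac1K\sum_k\int e^{\beta(\mathsf L_0-\mathsf L_k)}\,\mathrm dP^\star .$$

A uniformly random permutation of the $n_0$ data points changes neither their joint law nor $\mathsf L_0$ and $P^\star$. It therefore suffices to bound the mean of the integrand over this permutation, for fixed data and fixed $\theta$. Let $x_1,\dots,x_{n_0}\in[0,1]$ be the losses at $\theta$. Then

$$\beta(\mathsf L_0-\mathsf L_k)=-t\sum_i(\xi_i-w)x_i,$$

where $\xi$ is the indicator of a uniformly random subset of size $n$.

For a continuous convex function of the sample sum, the expectation without replacement is at most the expectation with replacement [18, Theorem 4]. Hoeffding's lemma then gives the bound $e^{nt^2/8}=e^{\beta^2/(8n)}$.

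For the other bound, consider the convex function $\Phi(s)=e^{-ws}\phi_w(s)$, and define $s_0$ by $e^{s_0}=\frac{y(1-w)}{w(1-y)}$. Substitution, using $1-y+ye^t=e^{wt}$, gives

$$\Phi(s_0)=\Phi(s_0+t)=e^{D_{\rm b}(w\|y)}.$$

Since $\sum_i(\xi_i-w)=0$, the exponent equals $\sum_i(\xi_i-w)s_i$, where $s_i=s_0+t(1-x_i)\in[s_0,s_0+t]$. The vector $\xi$ has the law of i.i.d. Bernoulli$(w)$ variables conditioned on their sum being $n$. This value is the mode of the sum, so it has probability at least $1/(n_0+1)$. The mean is therefore at most

$$(n_0+1)\prod_{i=1}^{n_0}\Phi(s_i)\le(n_0+1)e^\Lambda .$$

**Part (b), achievability.** Lemma 4 gives $\bar D\le\beta\le n+17\Lambda$. The upper bound follows by summing the bound of Theorem 2 over the $K-1$ links and applying (a).

**Part (b), converse.** Let

$$\eta=\frac{1-\varepsilon}8,\qquad s=\sqrt{\frac{17K(1+\Lambda)}\eta},$$

so that $e^s\ge s^2\ge1/\eta$. Since $6\sqrt{136}<70$, it suffices to prove the lower bound $\Lambda-6s$. It may be assumed that $\Lambda\ge3s$.

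Let $p$ be the maximizer in Lemma 4, and set

$$q=\frac{pe^t}{\phi_p(t)},\qquad \alpha=nD_{\rm b}(q\|p)=tnq-n\log\phi_p(t),\qquad v=nt^2q(1-q).$$

As $1-q\le1/\phi_p(t)\le e^{-t/2}$, Lemma 4 gives $v\le n\min\{t,t^2\}\le17\Lambda$. Hence $Kv/s^2\le\eta$. The log-odds of $q$ and $p$ differ by $t$, so $q-p\le\min\{1,t/4\}$. Therefore

$$\Lambda+\alpha=tnq-n_0\log\phi_p(t/K)\le tn(q-p)\le17\Lambda. \tag{6}$$

Take the coordinate problem with $J=\lceil e^{\Lambda+\alpha-2s}\rceil\ge1/\eta$ models. Under the data law $\mu_j$, the coordinates are independent, coordinate $j$ is Bernoulli$(q)$, and the others are Bernoulli$(p)$. This is a hide-and-seek family in the sense of [11]. Consider a protocol with average error at most $\varepsilon$ and expected total length at most $R$ under every $\mu_j$.

*Step 1: the Gibbs algorithm identifies $j$.* The mass $P^\star(\{i\})$ is proportional to the weight $e^{tN_i/K}$, where $N_i$ is the number of data points with a one in coordinate $i$. Under $\mu_j$, the log-weight of $j$ has mean $tnq$ and variance $v/K$. By Chebyshev's inequality, it is at least $tnq-s$ with probability at least $1-\eta$. The other weights have total mean

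$$(J-1)\phi_p(t/K)^{n_0}\le e^{tnq-2s}.$$

Thus $\mathbb E[1-P^\star(\{j\})]\le\eta+e^{-s}\le2\eta$. Client $K$ consequently outputs $j$ with probability at least $1-2\eta-\varepsilon=6\eta$.

*Step 2: truncation of the transcript.* Halt the protocol before its total length exceeds $R/\eta$. Append the output of client $K$ to the transcript, using an arbitrary output if the protocol was halted. By Markov's inequality, the success probability is at least $5\eta$. For each $W$, there are at most $e^S$ transcripts, where, by (6),

$$S=\frac R\eta+\log(2J)\le\frac R\eta+17\Lambda+2\le\frac{17(1+\Lambda)(1+R)}\eta. \tag{7}$$

*Step 3: truncation of the likelihood ratio.* Let $X_{k,i}\in\{0,1\}^n$ collect coordinate $i$ of the data of client $k$. Its law is $\nu_0=\mathrm{Ber}(p)^{\otimes n}$ for $i\ne j$, and $\nu_1=\mathrm{Ber}(q)^{\otimes n}$ for $i=j$. Under $\nu_1$, the variable $\log(\mathrm d\nu_1/\mathrm d\nu_0)$ has mean $\alpha$ and variance $v$.

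Let $\nu$ be $\nu_1$ conditioned on this variable being at most $\alpha+s$. The discarded event has probability at most $v/s^2\le\eta/K$, so $\mathrm d\nu/\mathrm d\nu_0\le\gamma=2e^{\alpha+s}$. Replacing $\nu_1$ by $\nu$ at all $K$ clients leaves a success probability of at least $4\eta$.

*Step 4: conclusion.* Lemma 3 gives $4\eta\le\eta+\sqrt{K\gamma S/J}$. Since $J/\gamma\ge e^{\Lambda-3s}/2$, it follows that $S\ge\eta^2e^{\Lambda-3s}/K$. By (7),

$$1+R\ge\frac{\eta^2}{s^2}e^{\Lambda-3s}\ge s^{-6}e^{\Lambda-3s}\ge e^{\Lambda-6s}.$$

This completes the proof. ∎

## VI. Conclusions and Final Remarks

Finite-rate links need not distort the output of a decentralized Gibbs algorithm. With one pass, the optimal worst-case forward cost of link $k$ is $me^{B_k}\mathsf c(A_k)$, up to an additive logarithmic term. With interaction and i.i.d. data, the optimal exponent is $\Lambda$, and no fixed distortion below one reduces it.

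These results have several limitations. The protocols deliver models rather than a description of $P^\star$, they use common randomness, and their local computation is not restricted. No privacy guarantee is claimed for the messages. The converses are minimax statements whose hard instances have very large model and data spaces, so structured losses may be much cheaper.

Three questions remain open: whether the costs in Theorem 1(b) can be attained on all links simultaneously, the exact constant in Theorem 1(c), and the exponent in Theorem 3 for unequal sample sizes.
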